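# Weak Dependence Breaks the Exponential Lower Bound for Greedy Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Klusowski and Balasubramanian showed that greedy regression trees need $\exp(\Omega(d))$ samples to learn the XOR of two among $d$ independent uniform binary covariates. We determine how much of this bound survives under dependence. Let the covariates form a stationary Markov chain with uniform marginals and neighbor correlation $0<\rho\le 1/10$, and place the relevant covariates at random. Then ordinary CART learns *every* sparse function, with no staircase or genericity condition, from $\exp(O(\min\{d,\sqrt{d\log(1/\rho)}\}))$ samples. For parities, we prove a matching lower bound for all greedy trees and ensembles. The exponential bound therefore persists only when $\rho$ is exponentially small in $d$. For Ising covariates on a $D$-dimensional lattice, the sample complexity of XOR is $\exp(\Theta(d^{1/(D+1)}))$ throughout the high-temperature phase. The upper bounds rest on a description of where CART splits when it sees only noise.

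## 1 Introduction

Decision trees and random forests are popular for high-dimensional regression because they can ignore irrelevant covariates. They are grown greedily, with each covariate scored on its own, so they can miss interactions that have no marginal effect. We study the cost of this weakness in the model
$$Y_i=f^*(\mathbf X_i)+\varepsilon_i,\qquad f^*(\mathbf x)=f_0(x_{a_1},\dots,x_{a_s}),\qquad i=1,\dots,n.$$
The $\mathbf X_i$ are i.i.d. from a law $\nu$ on $\{\pm1\}^d$, and $f_0$ is fixed as $d$ grows. The noise is i.i.d., centered and independent of the covariates, and may be zero. We assume $|Y_i|\le M$. The *risk* of an estimator is $\mathbb E(\hat f(\mathbf X)-f^*(\mathbf X))^2$, where $\mathbf X\sim\nu$ is a fresh point.

### 1.1 High-Dimensional Consistency under Dependence

Tan, Klusowski and Balasubramanian (2024), henceforth TKB, call an estimator *high-dimensional consistent* if its risk can vanish with $\log n=o(d)$. For uniform $\nu$, they tie this property to the merged-staircase property (MSP) of Abbe et al. (2022). CART learns a generic MSP function from $O(\log d)$ samples, whereas every greedy tree or ensemble needs $\exp(\Omega(d))$ samples for XOR. They also discuss extensions to other covariate laws, all with independent coordinates.

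In applications such as genetics, covariates have positions, and neighboring covariates are correlated.

> *We ask how far the exponential lower bound extends to locally dependent covariates, and what replaces it when it fails.*

**Theorem 1.1 (Informal).** Let $a_1,\dots,a_s$ be uniformly random distinct positions.

- **(Markov chains)** Let $\nu$ be the stationary symmetric Markov chain with neighbor correlation $\rho=\rho_d\in(0,1/10]$, and put $\Phi=\min\{d,\sqrt{d\log(1/\rho)}\}$. For every $f_0$, the risk of CART tends to zero if $\log n/\Phi\to\infty$. If $f_0$ is a parity of order at least two and $\log n/\Phi\to0$, no greedy tree or ensemble asymptotically improves on a constant.
- **(Lattices)** Let $\nu$ be the Ising model on a $D$-dimensional box at any fixed finite temperature above the critical one. For XOR, the smallest $\log n$ at which a greedy tree or ensemble has small risk is of order $d^{1/(D+1)}$. CART attains this order.

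The formal statements are Theorems 3.1, 5.1 and 6.1. In particular, CART is high-dimensional consistent for all sparse functions on the chain **if and only if $\log(1/\rho_d)=o(d)$**.

For fixed $\rho$, parities take $\exp(\Theta(\sqrt d))$ samples. For $\rho=e^{-\sqrt d}$ they take $\exp(\Theta(d^{3/4}))$, although $\nu$ is then within total variation distance $de^{-\sqrt d}$ of uniform.

### 1.2 Opening the Marginal Signal Bottleneck

Dependence gives XOR no signal at the root. Both $\nu$ and $f^*$ are invariant under $\mathbf x\mapsto-\mathbf x$, so each covariate is independent of $Y$. The signal is created by the tree's own splits on noise.

Heuristically, suppose that correlations decay like $e^{-\lambda r}$ at distance $r$. A typical path makes about $\log n$ splits. If these are spread out, one lands within distance $r$ of each relevant covariate once $r^D\log n\approx d$. That split biases the relevant covariate by about $e^{-\lambda r}$, which turns interactions into marginal effects. These effects are detectable when $\log n\gtrsim\lambda r$. Balancing the two requirements gives $(\log n)^{D+1}\approx d\lambda^D$.

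### 1.3 Controlling Splits Made on Noise

Under the uniform law, symmetry shows that noise splits are uniformly distributed. Dependent covariates are not exchangeable, and CART reuses its data at every level. Its splits could conceivably cluster and never approach the relevant covariates. They could also produce biases that cancel. Propositions 4.2 and 4.3 exclude these two failures, and they are the main technical contributions.

We borrow from TKB the device of coupling a query path to one grown with some covariates deleted. We also use their entropy bound on path length.

### 1.4 Comparisons with Earlier Work

Known high-dimensional guarantees for CART assume submodularity (Syrgkanis and Zampetakis, 2020), sufficient impurity decrease (Chi et al., 2022), or additivity (Klusowski and Tian, 2024). These allow dependent covariates but exclude XOR in our model.

The idea that bias exposes interactions is well known. Page and Ray (2003) create bias by reweighting the sample. Kalai et al. (2009) and Brutzkus et al. (2020) obtain it by randomly perturbing a product law. Closest in setting, Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with randomly perturbed external fields, using an algorithm that is not a greedy tree. Our model has no external field, and we leave the CART criterion unchanged. The effect of linkage on random forests has also been studied empirically, for example by Meng et al. (2009).

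## 2 Covariates and Regression Trees

### 2.1 The Covariate Law

Index the covariates by the *sites* of $V=\{1,\dots,m\}^D$, where $d=m^D$. Distances $|j-k|$ are in the $\ell^1$ norm. Let
$$\nu(\mathbf x)\propto\exp\Big(\beta\sum_{\{j,k\}:\,|j-k|=1}x_jx_k\Big).$$
For $D=1$, this is the stationary symmetric Markov chain with $\rho=\tanh\beta$. We consider two cases.

- **(C)** $D=1$ and $0<\rho\le1/10$, where $\rho$ may depend on $d$.
- **(L)** $D\ge1$ and $0<\beta<\beta_c(D)$ are fixed. Here $\beta_c$ is the critical inverse temperature, and $\beta_c(1)=\infty$.

Write $S=\{a_1,\dots,a_s\}$. Positive constants $C,c$ depend only on $f_0$ and $M$, and in case (L) also on $D$ and $\beta$. In case (C), all estimates are uniform in $\rho$.

**Lemma 2.1.** There are $\kappa\in(0,1/3]$ and $\lambda>0$ such that the following hold for every $P\subset V$, every value of $\mathbf X_P$, and all $j,k\notin P$.

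(a) Each value of $X_k$ has conditional probability at least $\kappa$.

(b) $0\le\operatorname{Cov}(X_j,X_k\mid\mathbf X_P)\le Ce^{-\lambda|j-k|}$.

(c) Changing $\mathbf X_P$ only at sites at distance at least $u$ from $k$ changes $\mathbb E[X_k\mid\mathbf X_P]$ by at most $Ce^{-\lambda u}$. In particular, $|\mathbb E[X_k\mid\mathbf X_P]|\le Ce^{-\lambda\operatorname{dist}(k,P)}$.

(d) The conditional law of at most $s$ covariates at mutual distances at least $u$ is within total variation distance $Ce^{-\lambda u}$ of the product of its marginals.

In case (C), we take $\kappa=1/3$ and $\lambda=\log(1/\rho)$. In case (L), both are constants.

*Proof.* Let $D=1$, and let $x_-,x_+$ be the values at the nearest sites of $P$ on each side of $k$. Let $\alpha_\pm$ be $\rho$ raised to the corresponding distances, with $\alpha_\pm=0$ if there is no such site. Bayes' rule gives
$$\mathbb E[X_k\mid\mathbf X_P]=\frac{\alpha_-x_-+\alpha_+x_+}{1+\alpha_-\alpha_+x_-x_+}=\eta_-x_-+\eta_+x_+,\qquad \eta_\pm=\frac{\alpha_\pm(1-\alpha_\mp^2)}{1-\alpha_-^2\alpha_+^2}\in[0,\alpha_\pm].\tag{1}$$
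This gives (a) and (c). Applied to $P\cup\{j\}$, it gives (b).

For $D\ge2$, (a) holds because each site has at most $2D$ neighbors. The lower bound in (b) is the FKG inequality. Ding, Song and Sun (2023, Corollary 1.3) prove that on any finite graph, the covariance of two ferromagnetic Ising spins under arbitrary, possibly infinite, external fields is at most their covariance at zero field. For $\beta<\beta_c$, the latter decays exponentially, by Griffiths' inequality and Aizenman et al. (1987). This proves (b).

By (a) and (b), flipping one value $x_j$ changes the conditional mean of $X_k$ by at most $Ce^{-\lambda|j-k|}$. Summing over $j$ and halving $\lambda$ gives (c). Its last assertion holds because the conditional mean is odd in $\mathbf X_P$.

In both cases, (d) follows from (c) by revealing the covariates one at a time. ∎

### 2.2 Greedy Tree Models

A *cell* $\mathcal C$ is a subcube. Its fixed sites are *pinned*, the others are *free*, and its depth is the number of pinned sites. Let $I(\mathcal C)=\{i:\mathbf X_i\in\mathcal C\}$ and $N(\mathcal C)=|I(\mathcal C)|$.

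A *greedy algorithm* scores each site $k$ that is nonconstant on the sample in $\mathcal C$. The score may depend on $k$, on $\mathcal C$, on an independent random seed, and on $(X_{ik},Y_i)_{i\in I(\mathcal C)}$. The algorithm splits on the best site, with ties broken by an order that does not depend on the data. It continues until no such site remains.

A *greedy tree* is any pruning of the result, with any leaf labels in $[-M,M]$. A *greedy ensemble* is an average of greedy trees. This covers the split criteria of TKB, as well as bootstrapping and feature subsampling.

### 2.3 CART

CART splits on the site of largest impurity decrease, with ties broken by a fixed order, and labels each leaf by its mean response. We grow it to depth
$$h=\Big\lfloor\frac{\log n}{5\log(1/\kappa)}\Big\rfloor .$$
It stops earlier only if the responses in a cell are all equal or no split is possible.

## 3 Lower Bounds for Greedy Trees

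Let $\mathbf U$ be uniform on $\{\pm1\}^s$. Call $f_0$ *correlation immune* if $f_0(\mathbf U)$ is independent of each single $U_j$. Examples are all even functions and all parities of order at least two.

**Theorem 3.1.** In case (C) or (L), let $f_0$ be correlation immune, and let $a_1,\dots,a_s$ be uniformly random distinct sites. Averaged over these sites, the risk of every greedy tree or ensemble is at least
$$\operatorname{Var}f_0(\mathbf U)-C\,\frac{\log(nd)}{d}\Big(1+\frac{\log(nd)}\lambda\Big)^D .$$

*Proof.* Put $u=\lceil\log(nd)/\lambda\rceil$, $B_j=\{k:|k-a_j|<u\}$ and $B=\bigcup_jB_j$. Call $S$ *separated* if its mutual distances are at least $2u$. This fails with probability at most $Cu^D/d$.

*Step 1: Paths are short.* In a tree with at most $n$ leaves, the leaf containing $\mathbf X$ has entropy at most $\log n$. By Lemma 2.1(a), every split has conditional entropy at least $c$. By the chain rule, the path of $\mathbf X$ has expected length at most $C\log n$.

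*Step 2: Coupled paths rarely approach $a_j$.* Condition on the $a_l$ with $l\ne j$, and let $R_j=\bigcup_{l\ne j}B_l$. Grow an unpruned tree with the sites of $R_j$ forbidden. It depends only on the seed and on $(\mathbf X_{i,V\setminus R_j},Y_i)_{i\le n}$.

Suppose that $S$ is separated. By Lemma 2.1(c,d), the law of $(X_{a_l})_{l\neq j}$ given $\mathbf X_{V\setminus R_j}$ is within $Ce^{-\lambda u}$ of uniform. By correlation immunity, the conditional law of $Y$ is then within the same distance of the law of $f_0(\mathbf U)+\varepsilon$.

The reduced sample is therefore within total variation distance $Cne^{-\lambda u}\le C/d$ of a sample whose responses are independent of its covariates. The law of the latter sample does not involve $a_j$. By Step 1 and averaging over $a_j$, the path of $\mathbf X$ in its tree meets $B_j$ with probability at most $Cu^D\log n/d$.

*Step 3: The original path rarely meets $B$.* Suppose that $S$ is separated and that the unpruned original path meets $B$, first at a site of $B_j$. Up to and including that split, it agrees with the path that forbids $R_j$. This event therefore has probability at most $Cu^D\log(nd)/d$.

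*Step 4: Completing the proof.* Let $\mu=\mathbb Ef_0(\mathbf U)$ and $\tilde f=f^*-\mu$. For separated $S$, Lemma 2.1(c,d) gives
$$|\mathbb E[\tilde f\mid\mathbf X_{V\setminus B}]|\le C/d,\qquad \mathbb E\tilde f^2\ge\operatorname{Var}f_0(\mathbf U)-C/d.$$
For a fitted tree $g$, the function $(g-\mu)\mathbf 1\{\text{the unpruned path avoids }B\}$ depends only on $\mathbf x_{V\setminus B}$. Hence
$$\mathbb E_{\mathbf X}[(g-\mu)\tilde f]\le C/d+4M^2\,\mathbb P_{\mathbf X}\{\text{the unpruned path meets }B\}.$$
Average over the trees, and use $(\hat f-f^*)^2\ge\tilde f^2-2(\hat f-\mu)\tilde f$. ∎

## 4 Covariate Selection Along CART Paths

Fix $S$, a query point $\mathbf x$ and an integer $K$. In this section and the appendices, $d$ is large and
$$d^{1/(D+1)}\le K\le\min\{h,d/4\}.\tag{2}$$
Thus $n$ exceeds every fixed power of $d$. In case (L), we also assume that mutual distances in $S$ are at least $(4/\lambda)\log n$. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $\mathbf x,S,n,K$.

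### 4.1 Scores and Coupled Runs

Let $\mathcal E$ be the event that, in every cell of depth at most $h$:

- $N(\mathcal C)/(n\nu(\mathcal C))\in[1/2,2]$;
- the sample means of $Y$, $Y^2$ and all $X_k$ and $X_kY$ are within $n^{-1/4}$ of their conditional expectations.

There are at most $3^d$ such cells, each of mass at least $n^{-1/5}$. The Chernoff and Hoeffding inequalities give
$$\mathbb P(\mathcal E^c)\le Cd3^de^{-cn^{3/10}}\le d^{-10}.$$

By Lemma 2.1(a), there is a constant $v_0>0$ with $\operatorname{Var}(Y\mid\mathcal C)\ge2v_0$ whenever $f^*$ is nonconstant on $\mathcal C$. Call a cell of depth at most $h$ *active* if $f^*$ is nonconstant on it, $N(\mathcal C)/(n\nu(\mathcal C))\in[1/2,2]$, and the sample variance of $Y$ in it is at least $v_0$. On $\mathcal E$, the first of these conditions implies the other two.

For an active cell, define
$$w_{\mathcal C,i}=\frac{(Y_i-\bar Y_{\mathcal C})\mathbf 1\{i\in I(\mathcal C)\}}{\big(\sum_{l\in I(\mathcal C)}(Y_l-\bar Y_{\mathcal C})^2\big)^{1/2}},\qquad T(\mathcal C,k)=\sum_iw_{\mathcal C,i}X_{ik},\qquad Z(\mathcal C,k)=\frac{|T(\mathcal C,k)|}{(1-\bar X_{\mathcal C,k}^2)^{1/2}},$$
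where bars denote sample means in the cell and $0/0=0$. Then $|T|\le Z$, and $T=0$ at pinned sites. Moreover,
$$\sum_iw_{\mathcal C,i}=0,\qquad\sum_iw_{\mathcal C,i}^2=1,\qquad|w_{\mathcal C,i}|\le C(n\nu(\mathcal C))^{-1/2}\le Cn^{-2/5}.\tag{3}$$
Within a cell, the impurity decrease is proportional to $Z^2$, so CART maximizes the *score* $Z$.

For $R\subset V\setminus S$ with $|R|\le d/2$, define the *run* $\mathcal Q^R$ as follows. It starts at the root $\mathcal C_0^R$. At step $t=0,1,\dots$, it stops if $t=K$ or if $\mathcal C^R_t$ is inactive. Otherwise it selects the best free site outside $R$, whose score we call $W_t^R$, and moves to the child containing $\mathbf x$. Let $\tau^R$ be the number of selections. We drop the superscript when $R=\emptyset$.

We use three facts about runs.

- $\mathcal Q^R$ is measurable with respect to $\mathcal F^R=\sigma(Y_i,\mathbf X_{i,V\setminus R}:i\le n)$. Given $\mathcal F^R$, the rows $\mathbf X_{i,R}$ are independent, with laws $\nu(\cdot\mid\mathbf X_{i,V\setminus R})$.
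- $\mathcal Q$ and $\mathcal Q^R$ agree until $\mathcal Q$ first selects a site of $R$.
- On $\mathcal E$, the run $\mathcal Q$ is an initial part of the CART path of $\mathbf x$, and $\tau<K$ only if $f^*$ is constant on $\mathcal C_\tau$.

**Lemma 4.1.** For every cell $\mathcal C$ and every free $k\notin S$,
$$\mathbb E[X_k\mid\mathbf X_S,\mathcal C]=\gamma_0+\sum_{a\in S}\gamma_aX_a+O(n^{-2}),\qquad\sum_{a\in S}|\gamma_a|\le Ce^{-\lambda\operatorname{dist}(k,S)}.$$
In case (L), the affine part can be taken to be $\mathbb E[X_k\mid X_a,\mathcal C]$, where $a$ is a site of $S$ nearest to $k$.

*Proof.* In case (C), use (1). In case (L), the other sites of $S$ are at distance at least $(2/\lambda)\log n$ from $k$. Lemma 2.1(c) then bounds both the error and the slope. ∎

### 4.2 CART Visits Large Regions and Avoids Small Sets

Put $\ell=\lceil10\log d/\lambda\rceil$.

**Proposition 4.2.** Let $R\subset V\setminus S$ with $|R|\le d/2$, and let $R^\circ=\{k\in R:\operatorname{dist}(k,V\setminus R)\ge\ell\}$. Then
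$$\mathbb P\{\tau=K\text{ and }\mathcal Q\text{ selects no site of }R\}\le\frac{Cd}{K|R^\circ|}+o(1).$$

*Proof.* See Appendix A. ∎

The next result allows the set being avoided to depend on the current cell.

**Proposition 4.3.** In case (C), assign to each cell $\mathcal C$ a deterministic set $\mathfrak B(\mathcal C)\subset V\setminus S$ of at most $p$ sites, where $p\geq1$. Let $\omega=K/d$ if $\rho\le1/\log d$, and $\omega=Kd^{-9/16}$ otherwise. Then
$$\mathbb P\{\text{at some step }t,\ \mathcal Q\text{ selects a site of }\mathfrak B(\mathcal C_t)\}\le C\sqrt{p\omega}+o(1).$$

*Proof.* See Appendix B. ∎

Say that CART *succeeds at $\mathbf x$* if $\mathcal E$ holds and $f^*$ is constant on the leaf of $\mathbf x$. Its error at $\mathbf x$ is then at most $n^{-1/4}$. Consequently,
$$\text{risk}\le n^{-1/2}+4M^2\max_{\mathbf x}\mathbb P\{\text{CART does not succeed at }\mathbf x\}.\tag{4}$$

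## 5 CART and the XOR Function

For XOR, one split near a relevant site is enough.

**Theorem 5.1.** In case (L), let $f_0=x_1x_2$. For every $\delta>0$ there is $A$ such that, for all large $d$, the risk of CART is at most $\delta$ whenever
$$Ad^{1/(D+1)}\le\log n\le\lambda|a_1-a_2|/4 .$$

Random sites are at distance of order $d^{1/D}$. When $\log n$ is of order $d^{1/(D+1)}$, the second inequality thus holds with probability $1-o(1)$. The theorem therefore matches Theorem 3.1.

*Proof.* Put $r=\lceil d^{1/(D+1)}\rceil$ and $K=A_1r$ for a large integer $A_1$. Take $A$ large enough that $h\ge K+2$ and $|a_1-a_2|>r$.

*Step 1: Reaching a neighborhood.* Let $R=\{k:0<|k-a_1|\le r\}$. Since $\ell=o(r)$ and $r=o(m)$, we have $|R^\circ|\ge cr^D$. By Proposition 4.2, with probability at least $1-C/A_1-o(1)$, the event $\mathcal E$ holds and $\mathcal Q$ selects a site of $R\cup S$. Work on this event. Let $k$ be the first such site, and let $\mathcal C$ be the cell in which it is selected.

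*Step 2: The split creates bias.* Suppose that $k\in R$. A shortest lattice path from $a_1$ to $k$ consists of free sites and has no chords. Condition further on all sites off this path. The conditional means of $X_{a_1}$ and $X_k$ are increasing in these values. By FKG, $\operatorname{Cov}(X_{a_1},X_k\mid\mathcal C)$ is at least the expected conditional covariance.

After this conditioning, the path is a Markov chain. The regression slope of each spin on its predecessor is $\frac12(\tanh(\eta+\beta)-\tanh(\eta-\beta))$ for some $|\eta|\le2D\beta$, so it is at least $c$. Multiplying the slopes gives $\operatorname{Cov}(X_{a_1},X_k\mid\mathcal C)\ge e^{-Cr}$.

By Lemma 2.1(a), passing to either child therefore changes the mean of $X_{a_1}$ by at least $e^{-Cr}$, after enlarging $C$. So, whether $k\in R$ or $k\in S$, the path contains a cell $\mathcal C'$ of depth at most $K$ with
$$\max_{a\in S}|\mathbb E[X_a\mid\mathcal C']|\ge e^{-Cr}.\tag{5}$$

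*Step 3: Bias forces a relevant split.* Suppose that (5) holds and that $f^*$ is nonconstant on $\mathcal C'$. For free $j$, put
$$\theta_j=\frac{|\operatorname{Cov}(f^*,X_j\mid\mathcal C')|}{\operatorname{Var}(X_j\mid\mathcal C')^{1/2}}.$$
Relabel so that $a_1$ attains the maximum in (5). Then $a_2$ is free, and Lemma 2.1(d) gives
$$\operatorname{Cov}(f^*,X_{a_2}\mid\mathcal C')=\mathbb E[X_{a_1}\mid\mathcal C']\operatorname{Var}(X_{a_2}\mid\mathcal C')+O(n^{-4}).$$
For large $A$, the largest value $\theta^*$ of $\theta_a$ over free $a\in S$ is thus at least $n^{-1/8}$.

Let $j\notin S$ be free, with nearest relevant site $a$. By Lemmas 4.1 and 2.1(a),
$$\theta_j=|\operatorname{Corr}(X_j,X_a\mid\mathcal C')|\,\theta_a+O(n^{-2})\le(1-c)\theta^*+O(n^{-2}),$$
where the main term is zero if $a$ is pinned. On $\mathcal E$, the square root of the impurity decrease of any free site $j$ is $\theta_j+O(n^{-1/4})$. Hence CART selects a relevant site.

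The child again satisfies (5), so both relevant sites are pinned by depth $K+2$. Apply (4) with $A_1$ large. ∎

## 6 CART and Arbitrary Sparse Functions

For general $f_0$, the marginal signal is a polynomial in several biases, and its terms may cancel. Proposition 4.3 lets us show that the terms have different orders of magnitude.

**Theorem 6.1.** In case (C), let $f_0$ be arbitrary and let $\delta>0$. There is $A=A(f_0,M,\delta)$ such that the risk of CART is at most $\delta$ whenever $d\ge A$, mutual distances in $S$ are at least $6s\sqrt{d/\lambda}$, and
$$\log n\ge A\min\{d,\sqrt{d\lambda}\}.$$

A uniformly random support has the required separation with probability $1-O(d^{-1/2})$.

*Proof.* Put $r=\lceil\sqrt{d/\lambda}\rceil$ and $K=\lceil A_1d/r\rceil$. We choose large constants in the order $g,A_1,r_0,A$, where $g$ is an integer depending only on $f_0$.

If $r<r_0$, then $\log n\ge Ad/r_0$, so $h\ge d$. On $\mathcal E$, CART splits every cell on which $f^*$ is nonconstant, and we are done.

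Assume now that $r\ge r_0$. Then (2) holds, $K+s\le h$, and $\ell\le r/4$. Mutual distances in $S$ are at least $3sr$, and
$$n^{-1/4}\le\rho^{Ar/8}.\tag{6}$$

*Step 1: Every relevant site is approached.* Call $a\in S$ *touched* in a cell if some pinned site outside $S$ lies within distance $r$ of it. Let $e_a$ be the distance to the nearest such site.

For each $a$, apply Proposition 4.2 to an interval $R$ of $r$ sites adjacent to $a$. Here $|R^\circ|\ge r/2$. With probability at least $1-C/A_1-o(1)$, either $\tau<K$ or every $a\in S$ is touched in $\mathcal C_K$.

*Step 2: The distances are nondegenerate.* Call $k\notin S$ *resonant* in a cell if $\operatorname{dist}(k,S)\le r$ and
$$\Big|\operatorname{dist}(k,S)-\sum_{a\text{ touched}}\xi_ae_a\Big|\le g\quad\text{for some }\xi_a\in\{-1,0,1\}.$$
A cell has at most $p=2s3^s(2g+1)$ resonant sites.

If $\rho\le1/\log d$, then $\omega\le2A_1/r_0$. Otherwise $K\le2A_1\sqrt{d\log\log d}$, and $\omega=o(1)$. By Proposition 4.3, the run selects no resonant site with probability at least $1-C\sqrt{A_1/r_0}-o(1)$.

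On this event, every cell of the run has two properties:

(i) $|\sum_{a\text{ touched}}\xi_ae_a|>g$ for each nonzero vector $\xi$ with entries in $\{-1,0,1\}$;

(ii) for each touched $a$, exactly one pinned site is at distance $e_a$ from $a$.

To see this by induction, note that a selected site $k\notin S$ is within distance $r$ of at most one $a$. If $a$ is already touched, nonresonance gives $|k-a|\ne e_a$. Either nothing changes, or $|k-a|$ becomes the new, uniquely attained, value of $e_a$. In the latter case, nonresonance gives (i) for every $\xi$ with $\xi_a\neq0$. Splits on relevant sites affect neither property.

*Step 3: Marginal signal appears.* Work on the intersection of $\mathcal E$ with the events of Steps 1 and 2. If $\tau<K$, CART succeeds. Otherwise, let $\mathcal C$ be $\mathcal C_K$ or a cell obtained from it by relevant splits, and suppose that $f^*$ is nonconstant on $\mathcal C$.

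For free $a\in S$, put $\mu_a=\mathbb E[X_a\mid\mathcal C]$. By (1) and (ii),
$$\tfrac12\rho^{e_a}\le|\mu_a|\le2\rho^{e_a}.$$
Write $f^*|_{\mathcal C}$ as a multilinear polynomial $F$ in the free relevant covariates, and choose $a$ with $\partial_aF\not\equiv0$. By Lemma 2.1(d),
$$\operatorname{Cov}(f^*,X_a\mid\mathcal C)=(1-\mu_a^2)\,\partial_aF(\boldsymbol\mu)+O(\rho^{3sr}).$$

A monomial $\prod_{j\in J}\mu_j$ has magnitude within a factor $2^s$ of $\rho^{e(J)}$, where $e(J)=\sum_{j\in J}e_j\le sr$. By (i), the exponents of distinct monomials differ by more than $g$.

There are at most $3^s$ possible polynomials $F$, and $\rho\le1/10$. We can therefore fix $g$ so that the term of $\partial_aF$ with the smallest exponent is, in magnitude, at least twice the sum of the others. For large $r_0$, this gives
$$\theta:=\max_k|\operatorname{Cov}(f^*,X_k\mid\mathcal C)|\ge c\rho^{sr}.$$

*Step 4: CART selects a relevant site.* For a free $k\notin S$, condition on all other sites and apply (1). This gives
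$$|\operatorname{Cov}(f^*,X_k\mid\mathcal C)|\le2\rho\theta\le\theta/5.$$
Every free covariate has conditional variance between $24/25$ and $1$. On $\mathcal E$, the sampling errors are $O(n^{-1/4})$, which by (6) is an arbitrarily small fraction of $\theta$ when $A$ is large. Hence CART selects a site of $S$.

After at most $s$ such splits, $f^*$ is constant on the cell. The failure probability is at most $C/A_1+C\sqrt{A_1/r_0}+o(1)$, and (4) completes the proof. ∎

## 7 Discussion

The exponential lower bound for greedy trees extends to Markov covariates only when their correlation is exponentially small. At any fixed $\rho\in(0,1/10]$, MSP is no longer necessary for high-dimensional consistency on a random support. A statistical-computational gap remains: greedy trees need $\exp(\Theta(\sqrt d))$ samples for parities, while exhaustive search over supports needs $O(\log d)$.

Our bounds are sharp up to constants in the exponent, which we have not determined. The upper bound for all sparse functions is proved only on the chain with $\rho\le1/10$. For stronger dependence and in higher dimensions, we have treated only XOR. The lower bound covers correlation-immune functions, and we make no claim about lower bounds for other functions that violate MSP.

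## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.

Aizenman, M., Barsky, D. and Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* 47.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Brutzkus, A., Daniely, A. and Malach, E. (2020). ID3 learns juntas for smoothed product distributions. *COLT*.

Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.

Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*. arXiv:2107.09243.

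Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.* 21.

Kalai, A., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Kingman, J. F. C. (1975). The first birth problem for an age-dependent branching process. *Ann. Probab.* 3.

Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* 119.

Meng, Y., Yu, Y., Cupples, L., Farrer, L. and Lunetta, K. (2009). Performance of random forest when SNPs are in linkage disequilibrium. *BMC Bioinformatics* 10:78.

Page, D. and Ray, S. (2003). Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *COLT*.

Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

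## Appendix A: Proof of Proposition 4.2

Let $\Psi(v)=\mathbb P\{|\mathcal N(0,1)|>v\}$ for $v\ge0$. This function is $1$-Lipschitz, and $\Psi((1+\epsilon)v)\ge\Psi(v)-\epsilon$ for $\epsilon\ge0$.

We first bound the probability that all deleted sites stay below given thresholds.

**Lemma A.1.** Let $R'\subset R$, and suppose that $\operatorname{Var}(X_k\mid\mathbf X_{V\setminus R})\ge\sigma^2>0$ for all $k\in R'$. Let $v_t\ge0$ be $\mathcal F^R$-measurable. There is a constant $C_0\ge1$ such that
$$\mathbb P\big\{|T(\mathcal C^R_t,k)|\le v_t\ \text{ for all }t<\tau^R,\ k\in R'\ \big|\ \mathcal F^R\big\}\le\frac{C_0}{C_0+|R'|\sum_{t<\tau^R}\Psi(v_t/\sigma)}+d^{-2}.$$

*Proof.* Condition on $\mathcal F^R$, which fixes the cells and their weights $w_{t,i}$. The array $T_{t,k}=T(\mathcal C_t^R,k)$ has at most $d^2$ entries and is a sum of independent vectors, one for each observation.

*Step 1: Covariances.* By (3) and Lemma 2.1(a), each entry has variance at least $\max\{\sigma^2,\kappa\}$. For $t\le t'$, the definition of an active cell and (3) give
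$$\sum_i|w_{t,i}w_{t',i}|\le C\big(\nu(\mathcal C^R_{t'})/\nu(\mathcal C^R_t)\big)^{1/2}\le C(1-\kappa)^{(t'-t)/2}.$$
By Lemma 2.1(b),
$$|\operatorname{Corr}(T_{t,k},T_{t',k'})|\le C(1-\kappa)^{|t-t'|/2}e^{-\lambda|k-k'|}.$$
The absolute row sums of the correlation matrix are therefore at most a constant $C_0$.

*Step 2: Gaussian replacement.* Put $\iota=d^{-5}$. Take a product of smooth cutoffs with values in $[0,1]$, one for each entry, equal to one on $[-v_t,v_t]$ and zero outside $[-v_t-\iota,v_t+\iota]$. Its third partial derivatives are $O(\iota^{-3})$.

Following Lindeberg, replace the summands one at a time by Gaussian vectors with the same means and covariances. By Taylor's theorem and (3), the expectation of the product changes by at most
$$d^C\sum_{i,t}|w_{t,i}|^3\le d^{C+2}n^{-2/5}\le d^{-3}.$$

Anderson's (1955) inequality says that centering a Gaussian vector can only increase the probability of a symmetric convex set. It therefore suffices to bound $\mathbb P\{\Xi=0\}$, where $\Xi$ counts the entries of the centered Gaussian array whose absolute value exceeds $v_t+\iota$.

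*Step 3: Second moment.* Gebelein's (1941) inequality says that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. Let $\pi_\alpha$ be the exceedance probability of entry $\alpha$, and let $\varrho_{\alpha\alpha'}$ be the correlations. Then
$$\operatorname{Var}\Xi\le\sum_{\alpha,\alpha'}|\varrho_{\alpha\alpha'}|\sqrt{\pi_\alpha\pi_{\alpha'}}\le C_0\,\mathbb E\Xi.$$
Cantelli's inequality gives $\mathbb P\{\Xi=0\}\le C_0/(C_0+\mathbb E\Xi)$. Finally,
$$\mathbb E\Xi\ge|R'|\sum_t\Psi(v_t/\sigma)-Cd^2\iota,$$
and $y\mapsto C_0/(C_0+y)$ is $1$-Lipschitz on $[0,\infty)$. ∎

We next show that the winning scores are low enough to be beaten. The proof is a first-moment bound over all paths, of the kind used for first-passage times in branching processes (Kingman, 1975).

**Lemma A.2.** With probability $1-o(1)$, every run with $\tau^R=K$ satisfies
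$$\sum_{t<K}\Psi(W_t^R)\ge\frac K{20d}.$$

*Proof.* *Step 1: A fixed path.* Fix distinct sites $k_0,\dots,k_{K-1}$. Let $\mathcal C_t$ be the cell that pins $k_0,\dots,k_{t-1}$ to their values in $\mathbf x$. Call step $t$ *far* if $\operatorname{dist}(k_t,S)\ge\ell$. At most $n_0=C(\log d)^D$ steps are not far.

Let $\mathcal G_t$ be generated by the responses and the columns indexed by $S\cup\{k_0,\dots,k_{t-1}\}$. It determines whether $\mathcal C_t$ is active, and it determines the weights $w_i=w_{\mathcal C_t,i}$.

Consider a far step with an active cell. Given $\mathcal G_t$, the variables $X_{ik_t}$ with $i\in I(\mathcal C_t)$ are independent, with means $\mu_i=\mathbb E[X_{k_t}\mid\mathbf X_S=\mathbf X_{i,S},\mathcal C_t]$. Set
$$\varsigma_t^2=\sum_iw_i^2(1-\mu_i^2),\qquad\zeta_t=\varsigma_t^{-1}\sum_iw_i(X_{ik_t}-\mu_i),\qquad U_t=\Psi(|\zeta_t|).$$
For a far step with an inactive cell, set $U_t=1$. In both cases, $U_t$ is $\mathcal G_{t+1}$-measurable.

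By the Berry–Esseen theorem and (3), $\mathbb P\{U_t\le y\mid\mathcal G_t\}\le y+d^{-2}$ for all $y\geq 0$. Hence
$$\mathbb E[e^{-8dU_t}\mid\mathcal G_t]\le\frac1{8d}+d^{-2}\le\frac1{4d}.$$

*Step 2: All paths.* Iterate the last bound, apply Markov's inequality, and sum over the at most $d^K$ sequences. The probability that some sequence has $\sum_{t\text{ far}}U_t\le K/(16d)$ is at most
$$d^Ke^{K/2}(4d)^{-K+n_0}\le2^{-K}(4d)^{n_0}=o(1),$$
by (2).

*Step 3: Comparison with the scores.* Work on $\mathcal E$, and take the sequence selected by a run with $\tau^R=K$. At a far step, Lemma 4.1 and (3) give
$$T(\mathcal C_t,k_t)=\varsigma_t\zeta_t+\sum_{a\in S}\gamma_aT(\mathcal C_t,a)+O(1/n),\qquad\sum_a|\gamma_a|\le Cd^{-10}.$$
Relevant sites are never deleted, so $|T(\mathcal C_t,a)|\le W_t^R$.

The numbers $\mu_i$ and $\bar X_{\mathcal C_t,k_t}$ all lie within $Cd^{-10}$ of $\mathbb E[X_{k_t}\mid\mathcal C_t]$, which is bounded away from $\pm1$. Hence $|T(\mathcal C_t,k_t)|=(1+O(d^{-10}))\varsigma_tW_t^R$ and $\varsigma_t\ge c$. It follows that
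$$W_t^R\le(1+Cd^{-10})|\zeta_t|+C/n.$$
Thus $\Psi(W_t^R)\ge U_t-Cd^{-10}$. Sum over the far steps and use Step 2. ∎

*Proof of Proposition 4.2.* On the event in question, $\mathcal Q^R=\mathcal Q$, and $|T(\mathcal C_t^R,k)|\le W_t^R$ for all $t<K$ and $k\in R$. By Lemma A.2, at a cost of $o(1)$ we may intersect this event with the $\mathcal F^R$-measurable event
$$\Big\{\tau^R=K,\ \sum_t\Psi(W_t^R)\ge\frac K{20d}\Big\}.$$
Apply Lemma A.1 with $R'=R^\circ$ and $v_t=W_t^R$. By Lemma 2.1(c), we can take $\sigma^2=1-Cd^{-20}$, so $\sum_t\Psi(v_t/\sigma)\ge K/(40d)$. The resulting bound is $40C_0d/(K|R^\circ|)+d^{-2}$. ∎

## Appendix B: Proof of Proposition 4.3

We write a superscript $k$ for $R=\{k\}$. Put
$$\sigma=\sqrt{1-4\rho^2},\qquad\sigma_1=\sqrt{1-(2\rho+1/d)^2},\qquad b=\sigma(\sigma_1-2\rho).$$
Since $\rho\le1/10$, we have $3/4\le b\le1$ for large $d$. Also $1-b\le C(\rho+1/d)$. In both cases of the definition of $\omega$, therefore, $K/d\le\omega$ and $Kd^{-b^2}\le C\omega$.

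*Step 1: The second-best scores are not too small.* Let $L_t$ be the second largest score among the free sites of $\mathcal C_t$, counted with multiplicity. Put $\Gamma=\sum_{t<\tau}\Psi(L_t/\sigma)$. For $k\notin S$, define $L_t^k$ and $\Gamma^k$ in the same way from $\mathcal Q^k$, leaving out site $k$.

By (1), Lemma A.1 applies with $R=R'=\{k\}$ and this $\sigma$. With probability at least $\mathbb E[\Gamma^k/(C_0+\Gamma^k)]-d^{-2}$, there is thus a step $t<\tau^k$ with $Z(\mathcal C_t^k,k)>L_t^k$.

When this happens, either $\mathcal Q$ has already selected $k$, or $\mathcal C_t=\mathcal C_t^k$ and at most one other free site scores as high as $k$ there. For any data set, at most $K+2K$ sites $k$ fall under these two alternatives. Hence
$$\sum_{k\notin S}\mathbb E\frac{\Gamma^k}{C_0+\Gamma^k}\le4K.$$

At least $d/2$ sites $k\notin S$ are never selected by $\mathcal Q$. For each of them, $\mathcal Q^k=\mathcal Q$ and $L_t^k\le L_t$, so $\Gamma^k\ge\Gamma$. We conclude that
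$$\mathbb E\frac{\Gamma}{C_0+\Gamma}\le\frac{8K}d.\tag{7}$$

*Step 2: The chance of selecting a given site.* For $k\notin S$, let
$$\mathcal A_{k,t}=\{t<\tau^k,\ |T(\mathcal C_t^k,k)|\ge\sigma_1W_t^k\}.$$
On $\mathcal E$, free sites have $|\bar X_{\mathcal C,k}|\le2\rho+1/d$. So on $\mathcal E$, if $\mathcal Q$ selects $k$ at step $t$, then $\mathcal A_{k,t}$ occurs.

By (1), the mean of $T(\mathcal C_t^k,k)$ given $\mathcal F^k$ is
$$\eta_-T(\mathcal C_t^k,k-1)+\eta_+T(\mathcal C_t^k,k+1),$$
with one term absent at an end of the chain. Each neighbor is pinned or has score at most $W_t^k$. The mean is therefore at most $2\rho W_t^k$ in absolute value, however strong the signal is. The conditional variance lies in $[\sigma^2,1]$.

By the Berry–Esseen theorem, on $\{t<\tau^k\}$,
$$\mathbb P\{\mathcal A_{k,t}\mid\mathcal F^k\}\le H(W_t^k),\qquad\text{where } H(v):=\Psi(bv/\sigma)+d^{-2}.\tag{8}$$

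*Step 3: Summing over time.* Write $\Psi(y)=e^{-y^2/2}G(y)$, where $G(y)=2\int_0^\infty e^{-yz}\varphi(z)\,dz\le1$ and $\varphi$ is the standard normal density. A change of variables gives $G(by)\le G(y)/b$. Hence $\Psi(by)\le2\Psi(y)^{b^2}$. By concavity,
$$\Lambda:=\sum_{t<\tau}H(L_t)\le2K^{1-b^2}\Gamma^{b^2}+Kd^{-2}.$$

Put $\delta=\sqrt{p\omega}$ and $q=C_1\omega/\delta$, for a large constant $C_1\ge8$. We may assume that $\delta<1$ and $q\le1/2$, since otherwise the proposition is trivial. Then $8K/(\delta d)\le1/2$.

By (7) and Markov's inequality, $\Gamma\le16C_0K/(\delta d)$ with probability at least $1-\delta$. For large enough $C_1$, it follows that
$$\mathbb P\{\Lambda>q\}\le\delta.\tag{9}$$

*Step 4: Summing over sites.* Define the $\mathcal F^k$-measurable event
$$\mathcal B_{k,t}=\Big\{t<\tau^k,\ k\in\mathfrak B(\mathcal C_t^k),\ \sum_{t'\le t}H(W_{t'}^k)\le q\Big\}.$$
Suppose that $\mathcal E\cap\{\Lambda\le q\}$ holds and that $\mathcal Q$ selects $k\in\mathfrak B(\mathcal C_t)$ at step $t$. Then $W_{t'}^k\ge L_{t'}$ for all $t'\le t$, so $\mathcal A_{k,t}\cap\mathcal B_{k,t}$ occurs.

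On $\mathcal B_{k,t}$, (8) shows that none of $\mathcal A_{k,0},\dots,\mathcal A_{k,t}$ occurs with conditional probability at least $1-q\geq 1/2$. If none occurs and $\mathcal E$ holds, then $\mathcal Q$ and $\mathcal Q^k$ have the same cells and winning scores through step $t$. Therefore
$$\begin{aligned}\mathbb P(\mathcal A_{k,t}\cap\mathcal B_{k,t})&\le\mathbb E\big[H(W_t^k)\mathbf 1_{\mathcal B_{k,t}}\big]\\&\le2\,\mathbb E\Big[H(W_t)\,\mathbf 1\Big\{t<\tau,\ k\in\mathfrak B(\mathcal C_t),\ \sum_{t'\le t}H(W_{t'})\le q\Big\}\Big]+\mathbb P(\mathcal E^c).\end{aligned}$$

The last expectation involves only the original run. Summing the right side first over $k$ and then over $t$ gives at most $2pq+d^2\,\mathbb P(\mathcal E^c)$. Together with (9), the probability in the proposition is at most
$$\delta+2pq+o(1)=(1+2C_1)\sqrt{p\omega}+o(1).\qquad∎$$
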